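\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\prk}{prk}
\DeclareMathOperator{\grk}{grk}
\DeclareMathOperator{\drk}{drk}

\begin{document}
\title[]{Equidistribution and Anticoncentration of Polynomials of Large Disjoint Rank in $\Z_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the distribution of $f(Y)=f(Y_1,\dots,Y_m)$, where $f$ is a polynomial of degree $d\geq 2$ over $\Z_p$ and the $Y_i$ are independent, with arbitrary distributions bounded by $\lambda$. We assume that $f$ has large disjoint rank, that is, some $d$ disjoint groups of variables carry a $d$-linear part of large partition rank.

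We prove that, if $\lambda\leq p^{-1/d-\epsilon}$ and both the rank and the prime $p$ are large in terms of $d$, $\epsilon$ and $K$ only, then
\[
\left|\E\, e^{2\pi i f(Y)/p}\right|\leq p^{-K}.
\]
Hence such an $f$ is equidistributed on every product of sets of size at least $p^{1/d+\epsilon}$, and the exponent $1/d$ is optimal. For arbitrary $\lambda$, with the rank and $p$ large in terms of $d$ and $\epsilon$, we obtain
\[
\max_{x\in\Z_p}\left|\PP[f(Y)=x]-1/p\right|\leq p^{\epsilon}\lambda^d.
\]
Both bounds follow from a theorem on systems of polynomials. The rank required is not made explicit.
\end{abstract}
\maketitle

\section{Introduction}

The theory of anticoncentration goes back to the work of Littlewood and Offord \cite{LO} and of Erd\H{o}s \cite{E}, who bounded the probability that a sum of independent random variables takes a given value. The same question for polynomials of independent variables came to prominence through the study of random symmetric matrices (see \cite{CTV}). Estimates in $\Z_p$ have recently played a central role in the work of Pham and Sauermann \cite{PS} on Graham's rearrangement conjecture.

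Our starting point is the paper of Costa \cite{C}. It considers a sum of $\ell$ i.i.d.\ variables in $\Z_p$ whose distribution is bounded by $\lambda<1$, meaning that no value has probability larger than $\lambda$. Costa shows that, for $p>2/\lambda$, three summands already improve the trivial bound $\lambda$ by a constant factor; see also Lev \cite{L}. For a fixed number of summands nothing more than a constant factor can be gained, as uniform distributions on intervals show.

Here we keep the arbitrary distributions, and we allow the number of summands to stay bounded as $p$ grows, but we let the summands be monomials of degree up to $d$. They may have arbitrary coefficients and may share variables. The trivial bound for a nonconstant polynomial $f$ of degree $d$ is $\PP[f(Y)=x]\leq d\lambda$. Intervals now only rule out bounds below the order of $\lambda^d$, and they only obstruct equidistribution when $1/\lambda$ is at most of the order of $p^{1/d}$. The question is whether any other distribution can behave worse than an interval.

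Several special cases are understood. When the variables are uniform on all of $\Z_p$, large rank implies equidistribution by the theorem of Green and Tao \cite{GT} and its refinements \cite{BhL,J,M}. Schmidt \cite{S} reached the threshold $p^{1/d+\epsilon}$ for variables uniform on intervals. For arbitrary sets, the threshold in degree two comes from Vinogradov's bilinear estimate. Bourgain \cite{B} obtained a saving $p^{-c}$ for the single monomial $x_1\cdots x_d$ on sets of sizes at least $p^{\epsilon}$ whose product exceeds $p^{1+\epsilon}$. His exponent $c=c(d,\epsilon)$ is small, whereas counting the solutions of $f=x$ calls for a saving beyond $p^{-1}$, and savings multiply automatically only for monomials in separate variables. Finally, Gowers and Karam \cite{GK} treated general polynomials on arbitrary sets, but the rank they require depends on $p$. Our aim is to reach the threshold $p^{1/d+\epsilon}$ for general polynomials and arbitrary sets, with a rank that does not depend on $p$.

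We first specify the rank. The \emph{partition rank} $\prk\Psi$ of a $d$-linear form $\Psi(v_1,\dots,v_d)$ is the least number of products $PN$ that add up to $\Psi$, where $P$ is multilinear in a nonempty proper subset of the $v_t$ and $N$ is multilinear in the others. Let $f$ have degree at most $d$, and let $I=(I_1,\dots,I_d)$ be pairwise disjoint sets of indices. The terms of $f$ of the shape $a\,x_{i_1}\cdots x_{i_d}$, with $i_t\in I_t$, make up a $d$-linear form $f_I$. Following Karam \cite{K}, we define the \emph{disjoint rank} $\drk f=\max_I\prk f_I$. This notion ignores monomials with a repeated variable. It has to, since $x_1^d+\dots+x_m^d$ can be strongly biased on sets of size comparable to $p/m$.

Section~2 collects the known results on rank and some standard inequalities for sets of small doubling, in the form in which we use them.

The new results are in Section~3. We prove there that, for $d\geq2$ and $\epsilon,K>0$, there are $R$ and $p_0$ with the following property. Let $p\geq p_0$ be prime, let $f$ have degree $d$ and $\drk f\geq R$, and let the $Y_i$ be independent with distributions bounded by $\lambda$. Then
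$$
\left|\E\, e^{2\pi i f(Y)/p}\right|\leq p^{-K}\qquad\text{provided that }\lambda\leq p^{-1/d-\epsilon},
$$
and, whatever the value of $\lambda$,
$$
\max_{x\in\Z_p}\left|\PP[f(Y)=x]-\frac1p\right|\leq p^{\epsilon}\lambda^d .
$$
This is Theorem~\ref{Single}. It is deduced from Theorem~\ref{Main}, which concerns systems of polynomials and allows a different bound $\lambda_t\leq p^{-\epsilon}$ on each group $I_t$. The threshold then becomes $\lambda_1\cdots\lambda_d\leq p^{-1-\epsilon}$, as in Bourgain's theorem.

The proof replaces the given distributions by uniform distributions on sets of small doubling, and then merges the $d$ groups of variables until two are left. A merged group is no longer a product set, and all that we remember about it is that its linear images are large. Several ingredients are adapted from earlier work. The regularization of the slices of a form follows the spirit of \cite{GT,J,GK}, and the subadditivity argument is Lovett's \cite{Lo}. In Lemma~\ref{Bilinear}, the only place where we use that $\Z_p$ has no proper subfields, we combine the step $g\mapsto g+1$ of Glibichuk and Konyagin \cite{GlK} with submodularity, as in Hamidoune's method \cite{H}. We also use a conditioning argument of the kind found in \cite{RT}, and the coarse dimension of Hrushovski \cite{Hr} (see also \cite{BB}).

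In short, for polynomials of large disjoint rank, arbitrary distributions obey the bounds suggested by intervals, up to a factor $p^{\epsilon}$.

\section{Known inequalities}

We write $e(x)=e^{2\pi ix/p}$ and $\hat\mu(u)=\sum_x\mu(x)e(u\cdot x)$. The $k$-fold sumset of $A$ is $kA$, while $g\cdot A$ is its dilate by $g$. The rank of a multilinear form always means its partition rank. A nonzero linear form has infinite rank by convention.

\begin{thm}[Draisma and Karam, \cite{DK}]\label{DKthm}
For all $d\geq2$ and $r$ there are $r'$ and $r''$ such that, over any field, a $d$-linear form of rank at least $r'$ still has rank at least $r$ when each of its arguments is restricted to a suitable set of at most $r''$ coordinates.
\end{thm}

Single out one argument of a $d$-linear form $\Psi$. The \emph{geometric rank} $\grk\Psi$ is the codimension, over the algebraic closure, of the set of values of the other arguments for which $\Psi$ vanishes identically in the chosen one. It does not depend on the choice \cite{KMZ}.

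\begin{thm}[\cite{KMZ}; Baily and Lampert, {\cite[Theorem 2.3]{BL}}]\label{BLthm}
Over every finite field, a $d$-linear form satisfies
$$\grk\Psi\leq\prk\Psi\leq C_d\,\grk\Psi\,\log(\grk\Psi+1),$$
where $C_d$ depends only on $d\geq 2$.
\end{thm}

\begin{thm}[Pl\"unnecke--Ruzsa, Balog--Szemer\'edi--Gowers; see \cite{TV}]\label{BSG}
There is an absolute constant $C$ such that, for a finite nonempty set $A$ in an abelian group and $L\geq2$:
\begin{itemize}
\item[(a)] if $|A+A|\leq L|A|$, then $|kA-lA|\leq L^{k+l}|A|$;
\item[(b)] if $a_1+a_2=a_3+a_4$ has at least $|A|^3/L$ solutions in $A$, then some $A'\subseteq A$ has $|A'|\geq L^{-C}|A|$ and $|A'+A'|\leq L^C|A|$.
\end{itemize}
\end{thm}

Let $v_1,\dots,v_d$ be independent random vectors over $\Z_p$, with $d\geq2$. For a $d$-linear form $\Psi$ we set
$$\|\Psi\|=\max\left|\E\, e(\Psi(v))\,w_1(v)\cdots w_d(v)\right|,\qquad c(\Psi)=-\log_p\|\Psi\|,$$
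where each \emph{weight} $w_t$ is a complex function, bounded by $1$ in modulus, that does not depend on $v_t$. We call $c(\Psi)$ the \emph{cost} of $\Psi$. If each $v_t$ is uniform on a set $H_t$, we speak of the cost on $H_1\times\dots\times H_d$. We denote by $\Delta v$ the difference of two independent copies of $v$.

\begin{lem}\label{Cut}
Let $\Psi$ and $\Psi'$ be $d$-linear forms.
\begin{itemize}
\item[(a)] $\|\Psi\|^{2^d}\leq\E\, e(\Psi(\Delta v_1,\dots,\Delta v_d))$.
\item[(b)] Replacing $v_t$ by $\Delta v_t$ does not increase $\|\Psi\|$. If $v_t$ has independent coordinates, deleting some of them from $\Psi$ does not decrease $\|\Psi\|$.
\item[(c)] $c(\Psi+\Psi')\leq c(\Psi)+\prk\Psi'$.
\item[(d)] On $A\times B\subseteq\Z_p^2$, the form $\Psi(a,b)=ab$ has $\|\Psi\|^2\leq p/(|A||B|)$.
\end{itemize}
\end{lem}
\proof
Part (a) is the usual $d$-fold application of the Cauchy--Schwarz inequality, and (d) is Vinogradov's bilinear estimate. For (b), fix the second copy of $v_t$, or the deleted coordinates. The extra terms do not depend on the remaining part of $v_t$ and can be absorbed in $w_t$. For (c), note that $e(-PN)=\sum_{z\in\Z_p}1_{P=z}\,e(-zN)$ is a sum of $p$ products of weights.
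\endproof

\subsection{Known inequalities for sets of small doubling}
To avoid a long hierarchy of constants, until Theorem~\ref{Main} we work in a countably saturated nonstandard extension. There $p$ is an infinite prime and $\F=\Z_p$. Sets, maps and distributions are internal unless we say otherwise, and the dimension of a space $\F^m$ may be infinite. \emph{Finite} means bounded by a standard integer, and $o(1)$ denotes an infinitesimal. Besides transfer we use two principles. By \emph{overspill}, an internal property that holds for all finite integers holds for some infinite integer. By \emph{saturation}, countably many internal sets with the finite intersection property have a common element.

We write $a\lesssim b$ if $a\leq p^{o(1)}b$, and $a\approx b$ if $a\lesssim b\lesssim a$. For a set $T$ in a space of finite dimension, $h(T)$ is the standard part of $\log_p|T|$.

\begin{defn}
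A \emph{near-group} is a set $H\subseteq\F^m$ with $0\in H=-H$ and $|2H|\approx|H|$.
\end{defn}

By Theorem~\ref{BSG}(a), a near-group satisfies $|kH|\approx|H|$ for all finite $k$ and for all sufficiently small infinite $k$.

\begin{lem}\label{Sizes}
Let $H,H'\subseteq\F^m$ be near-groups and let $\pi$ be a linear map on $\F^m$.
\begin{itemize}
\item[(a)] The sets $\pi H$ and $2H\cap\ker\pi$ are near-groups, and the fibres of $\pi$ in $H$ have size $\lesssim|H|/|\pi H|$. If $k\geq2$ and $|(k+1)H|\approx|H|$, then $|\pi H|\,|kH\cap\ker\pi|\approx|H|$.
\item[(b)] The sets $H+H'$ and $2H\cap2H'$ are near-groups, and $|H+H'|\,|2H\cap2H'|\approx|H||H'|$.
\item[(c)] If $m$ is finite, $0\in Z=-Z\subseteq\F^m$ and $k_0$ is infinite, then $kZ$ is a near-group for some $1\leq k\leq k_0$.
\end{itemize}
\end{lem}
\proof
Every fibre of $\pi$ in $H$ has at most $|2H\cap\ker\pi|$ elements, and $|\pi(jH)|\,|kH\cap\ker\pi|\leq|(j+k)H|$. These two facts give (a). Part (b) is (a) for the addition map on $H\times H'$. For (c), the numbers $\log_p|2^jZ|$ increase within $[0,m]$, so one of the increments with $2^j\leq k_0$ is infinitesimal.
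\endproof

\begin{lem}\label{Cost}
Consider costs on a product of near-groups $H_1\times\dots\times H_d$.
\begin{itemize}
\item[(a)] $c(\Psi\pm\Psi')\leq c(\Psi)+c(\Psi')+\delta_0$, where $\delta_0=\sum_t\log_p(|2H_t|/|H_t|)$ is infinitesimal.
\item[(b)] Replacing $H_t$ by a near-group $H'\subseteq2H_t$ raises the cost by at most $o(1)$.
\item[(c)] If $\Psi$ depends on $v_t$ only through a linear image $\pi v_t$, then regarding $\pi v_t$ as a uniform element of $\pi H_t$ raises the cost by at most $o(1)$.
\end{itemize}
\end{lem}
\proof
(a) We follow \cite{Lo}. Multiply the averages that define $\|\Psi\|$ and $\|\Psi'\|$, in independent variables $v$ and $v'$, and write $v'=v+z$ with $z_t\in2H_t$. For fixed $z$, every term of $\Psi'(v+z)-\Psi'(v)$ misses some $v_t$, and the conditions $v_t+z_t\in H_t$ are weights. So each $z$ contributes at most $\|\Psi+\Psi'\|/\prod_t|H_t|$. Finally, $\|-\Psi'\|=\|\Psi'\|$.

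(b) On $H_t$ we have $1=|H'|^{-1}\sum_{z\in H_t+H'}1_{z+H'}$. Hence an average over $H_t$ is $|H_t|^{-1}$ times a sum of $|H_t+H'|\approx|H_t|$ weighted averages over translates of $H'$. The translations are absorbed in the weights.

(c) For each $z\in\pi H_t$ choose a uniformly random preimage $s(z)\in H_t$. Then $s(\pi v_t)$ is uniform on $H_t$, and we can fix $s$ without decreasing the modulus of the average. By Lemma~\ref{Sizes}(a), the distribution of $\pi v_t$ is $\lesssim1/|\pi H_t|$, so up to a factor $p^{o(1)}$ its density is a weight.
\endproof

\begin{defn}
Let $\gamma\leq1$ be a standard real number and let $M$ be finite.
\begin{itemize}
\item A near-group $U\subseteq\F^m$ is \emph{$\gamma$-rich} if $h(\pi U)\geq\gamma r$ for every linear surjection $\pi:\F^m\to\F^r$ with $r$ finite.
\item A set $Z\subseteq\F^M$ with $0\in Z=-Z$ is \emph{$\gamma$-thin} if $h(kZ\cap V)\leq(1-\gamma)\dim V$ for all finite $k$ and all subspaces $V$.
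\item A set $U\subseteq\F^M$ \emph{detects} $Z\subseteq\F^M$ if there are a function $\chi$ with $1_Z\leq\chi\leq1$ and coefficients $|\tau(u)|\lesssim1/|U|$ such that, for all $v$ and all finite $C$,
$$\Big|\chi(v)-\sum_{u\in U}\tau(u)e(u\cdot v)\Big|\leq p^{-C}.$$
\end{itemize}
\end{defn}

If $U$ detects $Z$, it detects all subsets and translates of $Z$. If $U_i$ detects $Z_i$ for finitely many $i$, then $\prod U_i$ detects $\prod Z_i$. Also, a finite product of $\gamma$-thin sets $Z_i$ is $\gamma$-thin. Indeed, let $V_i$ be the projection to the $i$-th factor of the vectors of $V$ that vanish in the earlier factors. Then $\sum\dim V_i=\dim V$ and $|k(\prod Z_i)\cap V|\leq\prod|2kZ_i\cap V_i|$.

\begin{lem}\label{Dual}
Let $M$ be finite.
\begin{itemize}
\item[(a)] Every near-group $H\subseteq\F^M$ is detected by a near-group $H^*$ such that $h(\pi H^*)\geq r-h(2H\cap V)$ for every surjection $\pi:\F^M\to\F^r$, where $V$ is the row space of $\pi$.
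\item[(b)] Every $\gamma$-thin set is detected by a $\gamma$-rich near-group.
\item[(c)] Suppose that $U$ detects $Z\subseteq\F^M$. Let $v(y)\in\F^M$ be multilinear in one or more independent random vectors $y$, with $\PP[v(\Delta y)\in Z]\geq p^{-K}$ and $K$ finite. Then the form $u\cdot v(y)$, with $u$ uniform on $U$, has cost at most $K+o(1)$.
\end{itemize}
\end{lem}
\proof
(a) Take an infinite $k$ with $|(2k+2)H|\approx|H|$. Let $\delta=k^{-1/2}$, let $\mu$ be uniform on $H$, and set
$$\chi=1_{(k+1)H}*\mu^{*k},\qquad H^*=\{u:|\hat\mu(u)|\geq p^{-\delta}\}.$$
Then $1_H\leq\chi\leq1_{(2k+1)H}$, and Parseval's identity gives $|H^*|\lesssim p^M/|H|$. The Fourier coefficients of $\chi$ satisfy $|\tau(u)|\leq p^{-M}|(k+1)H|\,|\hat\mu(u)|^k$. So they are $\lesssim1/|H^*|$, and those outside $H^*$ have total modulus at most $p^{M-\sqrt k}$. Thus $H^*$ detects $H$.

Let $\tau'$ be the push-forward of $\tau1_{H^*}$ under $\pi$. Its sum is $1+o(1)$, and its Fourier transform is the restriction of $\chi$ to $V$, up to the error above. By Cauchy--Schwarz and Parseval,
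$$\tfrac12\leq|\pi H^*|\sum|\tau'|^2\leq2\,|\pi H^*|\,p^{-r}\,|(2k+1)H\cap V|.$$
With Lemma~\ref{Sizes}(a), this gives the bound on $h(\pi H^*)$. In particular $|H^*|\approx p^M/|H|$.

Finally, if $u=u_1+u_2$ with $u_1,u_2\in H^*$, then
$$p^{-2\delta}|H|^2\leq\Big|\sum_{x,x'\in H}e(u_1\cdot x+u_2\cdot x')\Big|\leq\sum_{z\in2H}\Big|\sum_{x\in H\cap(H-z)}e(u\cdot x)\Big|.$$
Squaring, applying Cauchy--Schwarz and summing over $u$, we get $|2H^*|\,p^{-4\delta}|H|^4\leq|2H|\,p^M|H|^2$. Hence $H^*$ is a near-group.

(b) By overspill there is an infinite $k_0$ with $|2k_0Z\cap V|\leq p^{(1-\gamma)\dim V+1/k_0}$ for all $V$. Apply (a) to the near-group $kZ$ given by Lemma~\ref{Sizes}(c).

(c) We have $\E\,\chi(v(\Delta y))\geq p^{-K}$. Expand $\chi$, treat $\tau$ as a weight and use Lemma~\ref{Cut}(b).
\endproof

\section{Anticoncentration for large rank}

We begin with variables that are uniform on near-groups, and we pass to general distributions afterwards. We write $\bar\gamma=\min(1,\gamma)$. The first step is the product of a scalar and a vector.

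\begin{lem}\label{Bilinear}
Let $\rho$ be finite and $\gamma_1,\gamma_2\in(0,1]$, and put $\gamma=\gamma_1+\gamma_2$. Let $W\subseteq\F^\rho$ be a $\gamma_1$-rich near-group and let $A\subseteq\F$ be a near-group with $h(A)\geq\gamma_2$. For an infinitesimal $\delta\geq0$, let $Z$ be the set of $v\in\F^\rho$ such that $(a,w)\mapsto a\,(v\cdot w)$ has cost at most $\delta$ on $A\times W$. Then $Z$ is $\bar\gamma$-thin, and $Z=\{0\}$ if $\gamma>1$.
\end{lem}
\proof
If $v\neq0$, the image of $W$ under $w\mapsto v\cdot w$ has $h\geq\gamma_1$. So the case $\gamma>1$ follows from Lemmas~\ref{Cost}(c) and \ref{Cut}(d), and we assume $\gamma\leq1$.

By Lemmas~\ref{Cost}(a) and \ref{Sizes}(c), $Z$ lies in a near-group $H$ such that all the elements of $2H$ have infinitesimal cost. Choose a subspace $V\neq0$ that maximizes $\log_p|2H\cap V|/\dim V$, and let $1-\sigma$ be the standard part of this maximum. By Lemma~\ref{Sizes}(a), it is enough to show that $\sigma\geq\gamma$. We may suppose $\sigma<1$.

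Replace $H$ by $2H\cap V$, written in a basis of $V$, and replace $W$ by its image under the matrix whose rows are this basis. By Lemma~\ref{Cost}(c) the costs stay infinitesimal. Thus we may assume that $h(H)=\rho(1-\sigma)$ and that $h(2H\cap V')\leq(1-\sigma)\dim V'$ for all subspaces $V'$. Taking $V'=w^\perp$ in Lemma~\ref{Sizes}(a), we obtain
\begin{equation}\label{functional}
h(\{v\cdot w:v\in H\})\geq1-\sigma\qquad\text{for every }w\neq0.
\end{equation}

Now we let the set of scalars vary. For a near-group $B\subseteq\F$ with $h(B)>0$, let $\mathcal W(B)$ be the external set of those $w\in\F^\rho$ for which $(b,v)\mapsto b\,(v\cdot w)$ has infinitesimal cost on $B\times H$. It is a group by Lemma~\ref{Cost}(a). As above, each of its internal subsets lies in a near-group contained in $\mathcal W(B)$. Let $\omega(B)$ be the supremum of $h(T)$ over the internal sets $T\subseteq\mathcal W(B)$. We need four properties.

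(i) \emph{If $h(B)>\sigma$, then $\omega(B)=0$.} Indeed, $\mathcal W(B)=\{0\}$ by \eqref{functional} and Lemmas~\ref{Cost}(c) and \ref{Cut}(d).

(ii) \emph{We always have $\omega(B)\leq\rho\sigma$.} Let $\mu$ be uniform on $H$ and let $T\subseteq\mathcal W(B)$. By Cauchy--Schwarz, $\E_{b,b'\in B}|\hat\mu((b-b')w)|\approx1$ for every $w\in T$. The terms with $b=b'$ contribute only $1/|B|$. Hence some $a\neq0$ has $\E_{w\in T}|\hat\mu(aw)|\approx1$, and Parseval's identity gives $|T|\lesssim p^\rho/|H|$.

(iii) \emph{We have $\omega(A)\geq\rho\gamma_1$.} By Lemma~\ref{Cut}(a), $\E\,e(\Delta a\,(v\cdot\Delta w))\approx1$ for every $v\in H$. We average over $v\in H$ and then fix $\Delta w$. By Lemma~\ref{Cut}(b), $\Delta w$ lies with probability $\approx1$ in an internal subset of $\mathcal W(A)$. The distribution of $\Delta w$ is bounded by $1/|W|$, so $\omega(A)\geq h(W)\geq\rho\gamma_1$.

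(iv) \emph{If $h(B)=t$ and $0<s<\min(t,1-t)$, there are near-groups $B_\pm$ with $h(B_\pm)=t\pm s$ and $\omega(B_+)+\omega(B_-)\geq2\omega(B)$.} The equation $b_1+gb_2=b_3+gb_4$ has at most $p|B|^2+|B|^4$ solutions with $b_i\in B$ and $g\neq0$. By Cauchy--Schwarz, some $g$ has $h(B+g\cdot B)=\min(1,2t)>t+s$, while $g=0$ gives the value $t$. For every $g$, Lemma~\ref{Sizes}(b) gives
$$|B+(g+1)\cdot B|\leq|2(B+g\cdot B)|\approx|B+g\cdot B|.$$
So the first $g$ in the list $0,1,\dots,p-1$ with $|B+g\cdot B|\geq p^{t+s}$ is nonzero and has $h(B+g\cdot B)=t+s$. Put
$$B'=g\cdot B,\qquad B_+=B+B',\qquad B_-=2B\cap2B'.$$
Then $h(B_-)=t-s$ by Lemma~\ref{Sizes}(b).

Let $T\subseteq\mathcal W(B)$ be a near-group, so that $T'=g^{-1}\cdot T\subseteq\mathcal W(B')$. By Lemma~\ref{Cost}(b), $T+T'\subseteq\mathcal W(B_-)$. Moreover $\mathcal W(B)\cap\mathcal W(B')\subseteq\mathcal W(B_+)$: apply Lemma~\ref{Cost}(a) on $(B\times B')\times H$, and then Lemma~\ref{Cost}(c) to the addition map. Hence $2T\cap2T'\subseteq\mathcal W(B_+)$. Since $h(T+T')+h(2T\cap2T')=2h(T)$, property (iv) follows.

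For $0<t\leq1$ let $\varphi(t)=\sup\{\omega(B):h(B)=t\}$. This function is bounded and, by (iv), midpoint convex on $(0,1)$, so it is convex there. By (ii) it is at most $\rho\sigma$, and by (i) it vanishes on $(\sigma,1]$. It follows that $\varphi(t)\leq\rho\max(\sigma-t,0)$. Now (iii) gives $0<\gamma_1\leq\max(\sigma-\gamma_2,0)$, that is, $\sigma\geq\gamma$.
\endproof

We now pass to multilinear maps. A \emph{frame} of order $d\geq2$ is a product of near-groups $U\times H_2\times\dots\times H_d$, together with standard numbers $\gamma_1,\dots,\gamma_d\in(0,1]$, such that:
\begin{itemize}
\item $U$ is $\gamma_1$-rich;
\item each $H_t$ is a Cartesian product of sets $A_{t,i}\subseteq\F$ with $h(A_{t,i})\geq\gamma_t$.
\end{itemize}
Its \emph{size} is $\gamma=\gamma_1+\dots+\gamma_d$. Doubling constants multiply under Cartesian products, so every subproduct of $H_t$ is again a near-group.

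\begin{prop}\label{Frames}
Let $D$ be finite and let $\Phi$ be a $d$-linear map with values in $\F^D$. Consider costs on a frame of size $\gamma$.
\begin{itemize}
\item[(a)] Suppose that some component of $\Phi$ has infinite rank, and that $c(\xi\cdot\Phi)$ is finite for all $\xi$ in a nonempty set $X\subseteq\F^D$. Then there are a set $X'\subseteq X$ with $|X'|\approx|X|$ and a linear map $N\neq0$ on $\F^D$ such that $h(NX')\leq(1-\bar\gamma)\operatorname{rank}N$. If $\gamma>1$, we can also ensure that $NX'=\{0\}$.
\item[(b)] Suppose that $\xi\cdot\Phi$ has infinite rank for all $\xi\neq0$. Then $\{\xi:c(\xi\cdot\Phi)\leq K\}$ is $\bar\gamma$-thin for every finite $K\geq0$.
\end{itemize}
\end{prop}
\proof
We first check that, for a given order, (a) implies (b). By Lemma~\ref{Cost}(a), it is enough to prove that a set $X$ of vectors of finite cost in a subspace $V$ has $h(X)\leq(1-\bar\gamma)\dim V$. Apply (a) with $V$ in place of $\F^D$. Then
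$$h(X)=h(X')\leq h(NX')+h((X-X)\cap\ker N),$$
and we conclude by induction on $\dim V$.

We now prove (a), assuming (a) and (b) for all smaller orders. Write
$$\Phi=\sum_k x_k\,G_k(u,y),$$
where $u$ is the first argument, $x=(x_k)$ is the last, and $y=(y_2,\dots,y_{d-1})$. Put $A_k=A_{d,k}$. For a set $J$ of indices, $\Phi_J$ denotes the sum restricted to $k\in J$.

\medskip
REGULARIZATION. The sets $J$ for which all the components of $\Phi_J$ have finite rank form a proper ideal in the Boolean algebra of internal sets of indices. Fix an external ultrafilter of this algebra that is disjoint from the ideal. We say that a property holds for \emph{most} $k$ if it holds on a member of the ultrafilter.

We allow two modifications of $\Phi$: restricting it to a member of the ultrafilter, and subtracting a map whose components have finite rank. After finitely many of them, $\Phi_J$ still has a component of infinite rank for every $J$ in the ultrafilter. By Lemma~\ref{Cut}(b) and (c), the costs on $X$ are still finite.

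A \emph{type} is a set $S\subseteq\{1,\dots,d-1\}$ that contains $1$, and $S^c$ is its complement in $\{1,\dots,d-1\}$. Fix a linear order on the types that extends inclusion. A \emph{term of type $S$} is the product of a multilinear form in the arguments indexed by $S$ and an $\F^D$-valued multilinear map in those indexed by $S^c$. The latter is a constant if $S^c=\emptyset$. We consider internal presentations
\begin{equation}\label{presentation}
G_k=\sum_{s=1}^{\rho}P_{k,s}N_{k,s}+E_k,
\end{equation}
where the $P_{k,s}N_{k,s}$ have type $S$, each $E_k$ is a sum of at most $C$ terms of types preceding $S$, and $\rho$ and $C$ are finite. There is such a presentation with $S^c=\emptyset$ and $\rho=D$. Among all modifications and presentations, choose one with $S$ minimal, and then with $\rho$ minimal. Since $\Phi\neq0$, we have $\rho\geq1$. Minimality has two consequences.

(A) \emph{Given finitely many forms $Q_j$ in the arguments indexed by $S$, and a finite $r$, for most $k$ no nontrivial combination of $P_{k,1},\dots,P_{k,\rho}$ differs from a combination of the $Q_j$ by a form of rank at most $r$.}

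Otherwise, for most $k$, a change of basis gives $P_{k,\rho}=\sum_ja_{k,j}Q_j+P'_k$ with $\prk P'_k\leq r$. The product $P'_kN_{k,\rho}$ is a sum of at most $r$ terms of earlier types. The map $\sum_jQ_j\sum_ka_{k,j}x_kN_{k,\rho}$ has components of finite rank. Subtracting it lowers $\rho$, a contradiction.

(B) \emph{There is an index $i\leq D$ such that the $i$-th component $n_k$ of $N_{k,1}$ has the following property. If $\Gamma$ is a nonempty variety of finite codimension, over the algebraic closure, in the space of the arguments indexed by $S^c$, then for most $k$ the form $n_k$ does not vanish identically on $\Gamma$.}

Otherwise, after restricting to a member of the ultrafilter, every component of $\sum_kx_kP_{k,1}N_{k,1}$ has finite geometric rank. By Theorem~\ref{BLthm} it has finite rank, and subtracting this map lowers $\rho$.

We now select an external sequence of indices, one at a time. At each step we apply (A), for all finite $r$, to the forms $P_{k,s}$ of the indices already selected. We also apply (B) to each irreducible component of the common zero set of their forms $n_k$. There are finitely many components by B\'ezout's theorem. If $S^c=\emptyset$, we just require $n_k\neq0$. By saturation, some index satisfies all these conditions. Calling the selected indices $1,2,3,\dots$, we obtain:
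\begin{itemize}
\item[(A$'$)] every nontrivial finite linear combination of the $P_{k,s}$, $k\in\mathbb N$, has infinite rank;
\item[(B$'$)] for every finite $J\subseteq\mathbb N$, the common zero set of the $n_k$, $k\in J$, is empty or has codimension $|J|$.
\end{itemize}
Here (B$'$) is clear if $S^c=\emptyset$. Otherwise it holds by construction for initial segments. It passes to their subsets because each further homogeneous equation raises the codimension of a cone by at most one.

Let $K$ be a finite bound for the costs on $X$ and put $K_1=2^dK+1$. By Lemma~\ref{Cut}(a) and (b), for every $\xi\in X$ and every finite $J\subseteq\mathbb N$,
\begin{equation}\label{bias}
\E\,e\big(\xi\cdot\Phi_J(\Delta u,\Delta y,\Delta x)\big)\geq4p^{-K_1}.
\end{equation}
We fix a finite $R$ and distinguish two cases. It will be important that $K_1$ does not depend on $R$.

\medskip
CASE 1: $|S|\geq2$. Let $J=\{1,\dots,R\}$ and $\gamma'=\min(1,\sum_{t\in S}\gamma_t)$. Consider the $\F^{\rho R}$-valued maps
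$$P=(P_{k,s})_{k\in J,\,s\leq\rho},\qquad v_\xi(y_{S^c},x)=\big(x_k\,\xi\cdot N_{k,s}(y_{S^c})\big)_{k\in J,\,s\leq\rho}.$$
By (A$'$) and statement (b) for the order $|S|<d$, the set
$$Z=\{v\in\F^{\rho R}:c(v\cdot P)\leq K_1+CR\}$$
is $\gamma'$-thin.

Fix $y_{S^c}$ and $x$, and regard $\xi\cdot\Phi_J$ as a form in the arguments indexed by $S$. No type preceding $S$ contains $S$, so by \eqref{presentation} this form differs from $v_\xi\cdot P$ by a form of rank at most $CR$. By \eqref{bias}, with probability at least $p^{-K_1}$ over $(\Delta y_{S^c},\Delta x)$, the average over the other differences has modulus at least $p^{-K_1}$. Lemma~\ref{Cut}(b) and (c) then give
$$\PP[v_\xi(\Delta y_{S^c},\Delta x)\in Z]\geq p^{-K_1}\qquad\text{for all }\xi\in X.$$

Let $U'$ be a $\gamma'$-rich near-group that detects $Z$, and define
$$\Phi'(u',y_{S^c},x)=\sum_{k\in J}\sum_{s\leq\rho}x_k\,u'_{k,s}\,N_{k,s}(y_{S^c}),\qquad u'\in U'.$$
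By Lemma~\ref{Dual}(c), $c(\xi\cdot\Phi')\leq K_1+2$ for all $\xi\in X'=X$. If the $i$-th component of $\Phi'$ vanishes identically in $u'$, then $x_kn_k=0$ for all $k\in J$. By (B$'$) and Theorem~\ref{BLthm}, this component has rank at least $R$. The order of $\Phi'$ is $d+1-|S|$, which lies between $2$ and $d-1$.

\medskip
CASE 2: $S=\{1\}$. Here $E_k=0$ and the $P_{k,s}$ are linear forms in $u$. Put $L_k=(P_{k,s})_{s\leq\rho}$ and $v_{\xi,k}(y)=(\xi\cdot N_{k,s}(y))_{s\leq\rho}$, so that
$$\xi\cdot\Phi_J=\sum_{k\in J}x_k\,\big(v_{\xi,k}(y)\cdot L_ku\big).$$
By (A$'$), the map $L_J=(L_k)_{k\in J}$ is surjective for every finite $J\subseteq\mathbb N$. Our goal is to find $R$ summands that have very small cost individually. We first condition on a few of the $L_ku$, in order to make the others almost independent.

For a finite $I\subseteq\mathbb N$, let $U_I=4U\cap\ker L_I$ and $h(J|I)=h(L_JU_I)$. By Lemma~\ref{Sizes}(a), $U_I$ is a near-group, $|U_I|\approx|U|/|L_IU|$, and
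$$h(J|I)=h(L_{I\cup J}U)-h(L_IU).$$
Thus $h(J|I)$ satisfies the chain rule, and it does not increase when $I$ grows. Let
$$\beta=\inf_I\limsup_{k\to\infty}h(\{k\}|I)\in[0,\rho].$$
Fix a standard $\eta>0$, choose $I$ for which the $\limsup$ is smaller than $\beta+\eta$, and put $W_k=L_kU_I$.

For all large $k\in\mathbb N$ we have $h(W_k)\leq\beta+\eta$, and we claim that $W_k$ is $(\gamma_1-\eta)$-rich. Otherwise, infinitely many $k$ admit a surjection $\pi_k:\F^\rho\to\F^{r_k}$ with $h(\pi_kW_k)<(\gamma_1-\eta)r_k$. For finitely many such $k$, the map $\pi=(\pi_kL_k)_k$ is surjective and
$$\gamma_1\sum_k r_k\leq h(\pi U)\leq h(L_IU)+h(\pi U_I)\leq\rho|I|+(\gamma_1-\eta)\sum_kr_k.$$
This fails once enough indices are taken.

By the definition of $\beta$, we can choose large indices $k\notin I$ one after another so that $h(\{k\}|I')\geq\beta-\eta$, where $I'$ consists of $I$ and the indices already chosen. In this way we get a finite set $T$ with $|T|\geq R+2K_1/\eta$ and
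\begin{equation}\label{independent}
h(J|I)\geq|J|(\beta-\eta)\qquad\text{for all }J\subseteq T.
\end{equation}

Let $\mu_k$ be uniform on $A_k$ and let $\xi\in X$. Averaging over $\Delta x$ in \eqref{bias}, we find
$$\E\prod_{k\in T}\big|\hat\mu_k\big(v_{\xi,k}(\Delta y)\cdot L_k\Delta u\big)\big|^2\geq4p^{-K_1}.$$
So, with probability at least $p^{-K_1}$ over $\Delta y$, the product is at least $p^{-K_1}$ for at least $p^{-K_1}|U|$ values $u\in2U$ of $\Delta u$. Fix such a $\Delta y$ and abbreviate $v_k=v_{\xi,k}(\Delta y)$.

For each of these $u$, all but at most $K_1/\eta$ indices $k\in T$ satisfy $|\hat\mu_k(v_k\cdot L_ku)|\geq p^{-\eta}$. By the pigeonhole principle, we can fix both the set $T'$ of these indices and the value of $L_Iu$. What remains is a set of the form $u_0+Q$, with $Q\subseteq U_I$ and $|Q|\gtrsim p^{-K_1}|U_I|$. Let $T''$ be the set of $k\in T'$ with $h(L_kQ)<\beta-2\eta$. By Lemma~\ref{Sizes}(a) and \eqref{independent},
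$$|T''|(\beta-2\eta)\geq h(L_{T''}Q)\geq h(T''|I)-K_1\geq|T''|(\beta-\eta)-K_1.$$
Hence $|T''|\leq K_1/\eta$ and $|T'\setminus T''|\geq R$.

For $k\in T'\setminus T''$, the set $L_kQ$ has density $\gtrsim p^{-3\eta}$ in $W_k$, and $|\hat\mu_k(v_k\cdot(w+L_ku_0))|\geq p^{-\eta}$ for all $w\in L_kQ$. The shift by $L_ku_0$ only contributes a weight. So $(a,w)\mapsto a\,(v_k\cdot w)$ has cost at most $5\eta$ on $A_k\times W_k$. Let $Z_k$ be the set of all vectors of $\F^\rho$ with this property. Since $T$ has finitely many subsets, there are $J\subseteq T$ with $|J|=R$ and $X'\subseteq X$ with $|X'|\geq p^{-\eta}|X|$ such that
\begin{equation}\label{mild}
\PP[v_{\xi,k}(\Delta y)\in Z_k\text{ for all }k\in J]\geq p^{-K_1-1}\qquad\text{for all }\xi\in X'.
\end{equation}

We have found, for every standard $\eta>0$, a set $J$ of $R$ indices that satisfies the conclusion of (B$'$), a set $X'$ as in \eqref{mild}, and symmetric sets $W_k\ni0$ with $|2W_k|\leq p^\eta|W_k|$ and $|\pi W_k|\geq p^{(\gamma_1-2\eta)r}$ for all surjections $\pi$ onto $\F^r$. If we no longer require $J\subseteq\mathbb N$, the existence of such data is an internal statement. By overspill it holds for an infinitesimal $\eta$. Then the $W_k$ are $\gamma_1$-rich near-groups, and Lemma~\ref{Bilinear} shows that each $Z_k$ is $\gamma'$-thin, where $\gamma'=\min(1,\gamma_1+\gamma_d)$.

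If $d=2$, there is no $y$, and CASE 2 is the only possible case. Take $k\in J$ and $N\xi=v_{\xi,k}$. This map is nonzero because $n_k\neq0$, and $NX'\subseteq Z_k$ by \eqref{mild}. So (a) follows from Lemma~\ref{Bilinear}.

If $d\geq3$, let $U'$ be a $\gamma'$-rich near-group that detects $\prod_{k\in J}Z_k$, and define
$$\Phi'(u',y)=\sum_{k\in J}\sum_{s\leq\rho}u'_{k,s}\,N_{k,s}(y),\qquad u'\in U'.$$
This map has order $d-1$. By \eqref{mild} and Lemma~\ref{Dual}(c), $c(\xi\cdot\Phi')\leq K_1+2$ on $X'$. By (B$'$) and Theorem~\ref{BLthm}, its $i$-th component has rank at least $R$.

\medskip
CONCLUSION. Let $d\geq3$. In both cases we have built, for every finite $R$, a map $\Phi'$ of a fixed smaller order with the following internal properties. It has a component of rank at least $R$. Its costs are at most $K_1+2$ on a set $X'\subseteq X$ with $|X'|\geq p^{-1/R}|X|$. Its first argument ranges over a symmetric set $U'\ni0$ with $|2U'|\leq p^{1/R}|U'|$ and $|\pi U'|\geq p^{\gamma'r-1/R}$ for all surjections $\pi$ onto $\F^r$. Its other arguments range over subproducts of the remaining $H_t$.

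By overspill the same is true for an infinite $R$, and then these sets form a frame. Its size equals $\gamma$ unless $\gamma'$ was truncated at $1$, in which case both sizes exceed $1$. Statement (a) for $\Phi'$ and $X'$ therefore gives statement (a) for $\Phi$ and $X$.
\endproof

To apply this proposition to arbitrary distributions, we need two more lemmas.

\begin{lem}\label{Coset}
Let $\mu\lesssim p^{-\alpha}$ be a distribution on $\F$, and let $z$ be a random element of $\F$ that always satisfies $|\hat\mu(z)|\approx1$. Then there is a near-group $H\subseteq\F$, with $h(H)\leq1-\alpha$, such that some translate of $H$ contains $z$ with probability $\approx1$.
\end{lem}
\proof
Let $\nu$ be the distribution of $z$, and let $|\hat\mu|\geq p^{-\delta}$ on its support, with $\delta$ infinitesimal. Multiplying $\nu$ by suitable phases, we get a function $\nu'$ with $|\nu'|=\nu$ and $\sum_a\mu(a)|\widehat{\nu'}(a)|\geq p^{-\delta}$. By Jensen's inequality and Parseval's identity, for every $k$,
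$$p^{-2k\delta}\leq\sum_a\mu(a)|\widehat{\nu'}(a)|^{2k}\leq p\,\|\mu\|_\infty\,\|\nu^{*k}\|_2^2.$$
Take an infinite $j_0$ with $2^{j_0}\delta$ infinitesimal. The numbers $\|\nu^{*2^j}\|_2^2$ decrease within $[1/p,1]$. So, for some $j\leq j_0$, the distribution $\kappa=\nu^{*2^j}$ satisfies $\|\kappa*\kappa\|_2^2\approx\|\kappa\|_2^2\gtrsim p^{\alpha-1}$.

Discard the values of $\kappa$ below $p^{-3}$, which contribute negligibly, and split the others into $O(\log p)$ dyadic ranges. Since $\|f*g\|_2^2\leq\|f*f\|_2\|g*g\|_2$, one of the sets $Q=\{\theta<\kappa\leq2\theta\}$ satisfies
$$\|\kappa\|_2^2\lesssim\theta^4\|1_Q*1_Q\|_2^2\leq\theta^4|Q|^3=(\theta^2|Q|)(\theta|Q|)^2.$$
Also $\theta^2|Q|\leq\|\kappa\|_2^2$ and $\theta|Q|\leq1$. It follows that $\|1_Q*1_Q\|_2^2\approx|Q|^3$, that $\theta|Q|\approx1$, and that $|Q|\approx\|\kappa\|_2^{-2}\lesssim p^{1-\alpha}$.

By Theorem~\ref{BSG} there is $Q'\subseteq Q$ with $\kappa(Q')\approx1$ such that $H=Q'-Q'$ is a near-group of cardinality $\approx|Q|$. Since $\kappa$ is an average of translates of $\nu$, some translate of $Q'$, and hence of $H$, has $\nu$-measure $\approx1$.
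\endproof

\begin{lem}\label{Replace}
Let $D$ be finite, and let $\Phi(v_1,\dots,v_d)\in\F^D$ be multilinear in independent random vectors. Suppose that $\xi\cdot\Phi$ has infinite rank for all $\xi\neq0$, and finite cost for all $\xi$ in a nonempty set $X$. Suppose also that the coordinates of $v_1$ are independent, with distributions $\mu_i\lesssim p^{-\alpha}$.

Then we can delete some coordinates of $v_1$, make $v_1$ uniform on a near-group $\prod_iA_i$ with all $h(A_i)\geq\alpha$, and replace $X$ by a subset of cardinality $\approx|X|$, in such a way that the assumptions on ranks and costs still hold.
\end{lem}
\proof
Write $\Phi_J$ for the restriction of $\Phi$ to a set $J$ of coordinates of $v_1$. We first claim that, for every finite $R$, there is a finite $J$ with $\prk(\xi\cdot\Phi_J)\geq R$ for all $\xi\neq0$.

For an external countable set $I$ of coordinates, let $V(I)$ be the subspace of those $\xi$ for which $\prk(\xi\cdot\Phi_J)$ has a finite bound as $J$ ranges over the finite subsets of $I$. Choose $I$ with $\dim V(I)$ minimal. Then $V(I)=0$, because Theorem~\ref{DKthm} allows us to exclude any nonzero vector by enlarging $I$. So the countably many sets $\{\xi\neq0:\prk(\xi\cdot\Phi_J)<R\}$, with $J\subseteq I$ finite, have empty intersection. They shrink as $J$ grows, so by saturation one of them is empty. This proves the claim.

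By the claim, overspill and Lemma~\ref{Cut}(b), we may assume that $v_1$ has $m$ coordinates with $2^m\approx1$, and that $\prk(\xi\cdot\Phi)\geq2s$ for all $\xi\neq0$, where $s$ is infinite. Let $K$ bound the costs on $X$, and put $K_1=2^dK+1$. Let $z_i$ be the coefficient of the $i$-th coordinate of $v_1$ in $\xi\cdot\Phi(v_1,\Delta v_2,\dots,\Delta v_d)$. By Lemma~\ref{Cut}(a), for every $\xi\in X$ the event
$$\prod_i|\hat\mu_i(z_i)|^2\geq p^{-K_1}$$
has probability at least $p^{-K_1}$.

Choose $\xi$ uniformly in $X$, and then choose the differences conditionally on this event. At most $s$ indices have $|\hat\mu_i(z_i)|<p^{-K_1/s}$. We condition further on the most likely set of such indices, which has probability at least $2^{-m}\approx1$, and we delete these coordinates. The ranks remain at least $s$, and now $|\hat\mu_i(z_i)|\approx1$ always holds.

Given a finite $R$, take a finite set $J$ of the remaining coordinates as in the claim. For each $i\in J$ in turn, apply Lemma~\ref{Coset} to $z_i$ and condition on the resulting event $z_i\in t_i+H_i$. Each conditioning is on an event of probability $\approx1$. Hence, for all $\xi$ in a set $X'\subseteq X$ with $|X'|\approx|X|$, the unconditioned differences satisfy
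$$\PP[z_i\in t_i+H_i\text{ for all }i\in J]\gtrsim p^{-K_1}.$$
Put $A_i=H_i^*$. By Lemma~\ref{Dual}(a), $h(A_i)\geq\alpha$ and $\prod_{i\in J}A_i$ detects $\prod_{i\in J}(t_i+H_i)$. By Lemma~\ref{Dual}(c), if $v_1$ is uniform on $\prod_{i\in J}A_i$, then $c(\xi\cdot\Phi_J)\leq K_1+1$ on $X'$.

The last bound does not depend on $R$. We also have $|A_i|\geq p^{\alpha-1/R}$, $\prod_{i\in J}|2A_i|/|A_i|\leq p^{1/R}$ and $|X'|\geq p^{-1/R}|X|$. By overspill, data with these properties exist for an infinite $R$.
\endproof

We return to ordinary primes and state the main result.

\begin{thm}\label{Main}
For all $d\geq2$, $D\geq1$ and $\epsilon,K>0$ there are $R$ and $p_0$ with the following property. Let $p\geq p_0$ be prime, and let $f=(f_1,\dots,f_D)$ be polynomials of degree at most $d$ in $m$ variables over $\Z_p$. Let $I=(I_1,\dots,I_d)$ be pairwise disjoint sets of indices such that $\prk\,(\xi\cdot f)_I\geq R$ for all nonzero $\xi\in\Z_p^D$. Let $Y_1,\dots,Y_m$ be independent, and suppose that for $i\in I_t$ the distribution of $Y_i$ is bounded by $\lambda_t\leq p^{-\epsilon}$. Then
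$$\left|\left\{\xi\in\Z_p^D\setminus\{0\}:\ |\E\,e(\xi\cdot f(Y))|\geq p^{-K}\right\}\right|\leq p^{\epsilon}\,(p\,\lambda_1\cdots\lambda_d)^D.$$
\end{thm}
\proof
Suppose that the statement fails for some $d,D,\epsilon,K$. By transfer there is a counterexample in which $R$ and $p$ are infinite. Let $\gamma_t\in[\epsilon,1]$ be the standard part of $-\log_p\lambda_t$, and put $\gamma=\sum_t\gamma_t$. The set $X$ on the left-hand side is nonempty, and $h(X)\geq\epsilon+D(1-\gamma)$.

Let $\Phi=((f_1)_I,\dots,(f_D)_I)$ and $v_t=(Y_i)_{i\in I_t}$. The degrees are at most $d$, so every term of $f$ that is not a term of $\Phi$ misses one of the groups $I_t$. Fixing the variables outside these groups, we get $|\E\,e(\xi\cdot f(Y))|\leq\|\xi\cdot\Phi\|$. So the costs on $X$ are at most $K$.

Apply Lemma~\ref{Replace} to each of the $d$ arguments in turn, with $\alpha=\gamma_t$. This does not change $h(X)$. The first product set is $\gamma_1$-rich, because a surjection onto $\F^r$ is injective on the span of some $r$ coordinates. We have therefore obtained a frame of size $\gamma$.

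If $\gamma\leq1$, Proposition~\ref{Frames}(b) gives $h(X)\leq D(1-\gamma)$, a contradiction. If $\gamma>1$, take $\xi\in X$ and apply Proposition~\ref{Frames}(a) to the single form $\xi\cdot\Phi$ and the set $\{1\}\subseteq\F$. We get a nonzero linear map on $\F$ that vanishes at $1$, which is again a contradiction.
\endproof

For one polynomial, we obtain the bounds announced in the Introduction.

\begin{thm}\label{Single}
For all $d\geq2$ and $\epsilon,K>0$ there are $R$ and $p_0$ with the following property. Let $p\geq p_0$ be prime, let $f$ be a polynomial of degree $d$ over $\Z_p$ with $\drk f\geq R$, and let $Y_1,\dots,Y_m$ be independent, with distributions bounded by $\lambda$.
\begin{itemize}
\item[(a)] If $\lambda\leq p^{-1/d-\epsilon}$, then $|\E\,e(\xi f(Y))|\leq p^{-K}$ for all $\xi\neq0$. Consequently $|\PP[f(Y)=x]-1/p|\leq p^{-K}$ for all $x\in\Z_p$.
\item[(b)] For every $\lambda$ and all $x\in\Z_p$, we have $|\PP[f(Y)=x]-1/p|\leq p^{\epsilon}\lambda^d$.
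\end{itemize}
\end{thm}
\proof
We use Theorem~\ref{Main} with $D=1$, with $\epsilon/d$ in place of $\epsilon$ and with $\max(K,d)$ in place of $K$. We also use the Fourier inversion bound
$$\left|\PP[f(Y)=x]-\frac1p\right|\leq\frac1p\sum_{\xi\neq0}|\E\,e(\xi f(Y))|.$$
In (a), the number of exceptional $\xi$ is at most $p^{\epsilon/d-d\epsilon}<1$, so there are none.

In (b), we may assume $\lambda\leq p^{-\epsilon/d}$, since otherwise the bound is trivial. The exceptional $\xi$ contribute at most $p^{\epsilon/d}\lambda^d$. The others contribute at most $p^{-d}\leq\lambda^d$. The total is at most $p^\epsilon\lambda^d$ for large $p$.
\endproof

The theorem can also be read as a structural statement.

\begin{cor}\label{Inverse}
For all $d\geq2$ and $\epsilon,K>0$ there are $r$ and $p_0$ with the following property. Let $p\geq p_0$ be prime, let $f$ have degree $d$, and let the $Y_i$ be independent, with distributions bounded by $p^{-1/d-\epsilon}$. If $|\E\,e(f(Y))|>p^{-K}$, then
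$$f=g_1h_1+\dots+g_rh_r+f_0,$$
where the $g_j$ and $h_j$ have degree less than $d$, and every monomial of $f_0$ involves fewer than $d$ distinct variables.
\end{cor}
\proof
Let $T$ be the symmetric array whose entry at distinct indices $i_1,\dots,i_d$ is the coefficient of $x_{i_1}\cdots x_{i_d}$ in $f$, and whose other entries are $0$. By Theorem~\ref{Single}(a), its restrictions to products of disjoint sets have rank less than $R$. A theorem of Karam \cite{K} (see \cite[Theorem 1.10]{GK}) states that one can then change the entries with a repeated index so that the whole array has rank at most some $r=r(d,R)$. Evaluate the resulting form at $(x,\dots,x)$ and divide by $d!$.
\endproof

\subsection{Concluding Remarks}
The simplest polynomials covered by Theorem~\ref{Single} are the sums $f=\sum_{i=1}^{\ell}x_{i,1}\cdots x_{i,d}$, which have disjoint rank at least $\ell$ by Theorem~\ref{BLthm}. They show that both exponents are optimal. If the variables are uniform on $\{1,\dots,n\}$, so that $\lambda=1/n$, then $f$ takes at most $\ell n^d$ values, and one of them has probability at least $\lambda^d/\ell$. If moreover $\ell n^d\leq p/6$, then $|\E\,e(f(Y))|\geq1/2$. For these sums the exponential sum factors over $i$. So Theorem~\ref{Main} also gives back Bourgain's theorem, with an unspecified exponent, although the proof does not use it.

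Both kinds of terms in Corollary~\ref{Inverse} are needed. For variables uniform on $\Z_p$, a product of $d$ independent linear forms has $\E\,e(f(Y))\geq1/p$, however many monomials it contains. On the other hand, by the pigeonhole principle there is a set of order $p/m$ elements on which $x^d$ stays in an interval of length $p/(10m)$. On this set the exponential sum of $x_1^d+\dots+x_m^d$ has normalized modulus at least $1/2$.

Our argument has two limitations. It gives no explicit value of $R$, and it would be interesting to know whether $R$ can be taken linear in $K$. Also, because of the factor $p^\epsilon$, Theorem~\ref{Single}(b) says nothing when $1/\lambda=p^{o(1)}$. We have not proved a bound of the form $1/p+O(\lambda^{d-\epsilon})$ uniformly in $p$.

\end{document}
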